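\documentclass{amsart}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Solv}{\mathcal S}
\newcommand{\grph}{\operatorname{graph}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\dist}[2]{{\rm dist}(#1,#2)}
\newcommand{\haus}[2]{{\rm haus}(#1,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Lipschitz stability of solvable set-valued inclusions]
{On the Lipschitz stability of solvable set-valued inclusions:
an implicit function theorem without regularity, and its converse}
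\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This paper studies the solution mapping of a parameterized set-valued
inclusion $F(p,x)\subseteq C$ at solutions where constraint
qualifications, slope conditions and linear error bounds may all fail.
The values of $F$ are generated by $C^2$ mappings indexed by an
arbitrary compact metric space, $C\subset\R^m$ is any closed convex set
with interior points, and no concavity is assumed. A second-order
condition on the unperturbed data, at one solution, is proved to be
necessary and sufficient for the following principle: every smooth
parameterization that remains locally solvable has a Lipschitz
continuous solution function. The same condition decides whether
solvability implies the Aubin property, Lipschitz lower semicontinuity
at all nearby solutions, or the existence of a Lipschitz retraction
onto the solution sets. Where solvability is lost, the Lipschitz
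modulus grows at most as the inverse square root of the distance from
the unsolvable parameters. A different condition, on pairs of critical
directions, yields calmness and Lipschitz lower semicontinuity at the
reference point. Consequences for optimal value functions are derived.
\end{abstract}

\maketitle


\section{Introduction}

Let $\Omega$ be a nonempty compact metric space and let $C\subset\R^m$
be a closed convex set with nonempty interior. Let
$g(p,x,\omega)\in\R^m$ depend on a parameter $p\in\R^k$, an unknown
$x\in\R^n$ and a scenario $\omega\in\Omega$. With
$F(p,x)=g(p,x,\Omega)$, consider the set-valued inclusion
$$
  \hbox{find $x$ such that } F(p,x)\subseteq C
  \leqno(\mathcal{SVI}_p)
$$
and its solution mapping $\Solv(p)=\{x:\ F(p,x)\subseteq C\}$. The
constraints of robust optimization have this form \cite{BenNem98}.
When $\Omega$ is a single point, one recovers the usual constraint
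systems of nonlinear and conic programming.

The quantitative study of $\Solv$ was started by Uderzo
\cite{Uder20a}. Working in metric spaces, he derived Lipschitz lower
semicontinuity, calmness and Lipschitz upper semicontinuity from the
positivity of certain slopes of the excess of $F(p,x)$ over $C$. He
showed by examples that such conditions are not necessary, and he
estimated the slopes through the data when $F(p,\cdot)$ is concave.
The Aubin property and implicit functions were later obtained from
conditions of the same nature \cite{Uder20b,Uder24}.

For ordinary constraint systems more is known. Robinson's constraint
qualification is exactly what makes every smooth parameterization
solvable and Lipschitz stable \cite{Robi76b}. When it fails, Gfrerer
and Mordukhovich \cite{GfrMor17} and Mehlitz and Minchenko
\cite{MehMin20} combine local solvability with weaker qualification
conditions. All these Lipschitz results pass through a linear error
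bound for the constraints. Second-order regularity conditions, as in
\cite{AruIzm05}, typically give square root estimates instead.

In one classical situation solvability is the only thing to check. If
the graph of $\Solv$ is convex, the Robinson--Ursescu theorem
\cite{Robi76a,Urse75} gives the Aubin property over the interior of
the domain of $\Solv$. Something similar happens without convexity of
the graph. If $r$ is a $C^2$ function and $x^2\le r(p)$ is solvable
for every $p$, then $\sqrt r$ is locally Lipschitz by Glaeser's
inequality \cite{Glae63}. Hence so is $\Solv$, although no linear
error bound holds at a zero of $r$. On the other hand, $x^2\ge p$ and
$x^4\le p^2$ are solvable for every $p$, and their solution mappings
lack the Aubin property. This leads to the question addressed here:
\emph{for which unperturbed inclusions does solvability alone force
Lipschitz stability, however the parameter enters the data?}

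The main result, Theorem \ref{thm:main}, answers it for $C^2$ data.
The answer is a condition (D) that involves two derivatives of the
unperturbed data at one solution, the curvature of $C$, and at most
$n+1$ scenarios at a time. Under (D), each locally solvable
parameterization has Lipschitz solution functions through all nearby
solutions, with a common constant. If (D) fails, some locally solvable
family with one scalar parameter has no Lipschitz solution function
through the reference point at all. Condition (D) holds vacuously
under Robinson's qualification, but it does not imply a linear error
bound. No concavity of $F$ and no polyhedrality, smoothness or
reducibility of $C$ is needed. The characterization appears to be new
even for finitely many scalar inequalities.

Several ingredients have known origins. Condition (D) is the strong
second-order sufficient condition of optimization \cite{Robi80,Sun06},
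imposed here on the \emph{abnormal} multipliers. Lemma \ref{lem:key}
is a version, uniform over multipliers and scenarios, of the hidden
convexity found by Rockafellar \cite{Rock23}; see \cite{BenRoc26} for
its use in the stability of minimizers under a constraint
qualification. The step from there to a Lipschitz estimate adapts
Glaeser's argument. The solution functions are built from Steiner
points \cite{AubFra90}, although the solution sets need not be convex.
The converse uses linear tilts, in the spirit of \cite{PolRoc98}.

The material is organized as follows. Section \ref{Sect:2} introduces
condition (D) and the tools of the analysis. Section \ref{Sect:3}
proves sufficiency, together with an estimate that holds up to the
boundary of the set of solvable parameters. Section \ref{Sect:4}
proves necessity and states the characterization. Section
\ref{Sect:5} treats calmness and Lipschitz lower semicontinuity at the
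reference point alone. Section \ref{Sect:6} deals with optimal value
functions, and Section \ref{Sect:7} records what is left open.

The notation is the usual one. The Euclidean norm is $|\cdot|$, the
closed ball with centre $x$ and radius $r$ is $\ball{x}{r}$, and
${\rm haus}$ is the Pompeiu--Hausdorff distance. The normal cone to
$C$ at $z$ is $N_C(z)$, and $\Pi$ is the metric projection onto $C$.
A mapping that depends on $\omega$ is \emph{of class $C^2$} if it is
twice differentiable in its Euclidean variables and is jointly
continuous in all variables, together with these derivatives.


\section{Curvature, multipliers and the merit function}\label{Sect:2}

Throughout the paper, the unperturbed problem is given by a mapping
$f(x,\omega)$ of class $C^2$ and a point $\bar x$ with
$f(\bar x,\Omega)\subseteq C$. For $\xi\in\R^n$, write
$$
  z(\omega)=f(\bar x,\omega),\qquad
  A(\omega)=\nabla_x f(\bar x,\omega),\qquad
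  H_\xi(\omega)=\nabla^2_{xx}f(\bar x,\omega)(\xi,\xi).
$$

\begin{definition}[Deformations]
A \emph{deformation} of $f$ is a mapping $g(p,x,\omega)$ of class
$C^2$, defined for $(p,x)$ near $(0,\bar x)\in\R^k\times\R^n$, such
that $g(0,x,\omega)=f(x,\omega)$. The dimension $k$ is arbitrary. The
deformation is \emph{solvable} if its solution mapping satisfies
$\dist{\bar x}{\Solv(p)}\to0$ as $p\to0$.
\end{definition}

No rate is prescribed in this definition. The quantitative properties
to be compared with it are recalled next.

\begin{definition}[Stability properties]
At $(p_0,x_0)\in\grph\Solv$, the mapping $\Solv$
\begin{itemize}
\item[(i)] is \emph{Lipschitz lower semicontinuous} (Lipschitz l.s.c.)
if $\dist{x_0}{\Solv(p)}=O(|p-p_0|)$ as $p\to p_0$;
\item[(ii)] has the \emph{Aubin property} if there is $\ell$ such that
$\dist{x}{\Solv(p')}\le\ell|p-p'|$ for all $p,p'$ near $p_0$ and all
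$x\in\Solv(p)$ near $x_0$;
\item[(iii)] is \emph{calm} if the estimate in (ii) holds with
$p'=p_0$.
\end{itemize}
\end{definition}

The projection $\Pi$ is nonexpansive, hence differentiable almost
everywhere. Let $J\Pi(w)$ be the nonempty compact set of all limits of
$\nabla\Pi(w_j)$, where $w_j\to w$ along points of differentiability.
Firm nonexpansiveness gives
\begin{equation}\label{eq:firm}
  |v-Wv|^2\le\ip{v-Wv}{v},\qquad W\in J\Pi(w),\ v\in\R^m.
\end{equation}

\begin{definition}[Lower curvature]
For $z\in C$, $y\in N_C(z)$ and $v\in\R^m$, set
$$
  \gamma_C(z,y;v)=\sup_{s>0}\ \frac1s\min_{W\in J\Pi(z+sy)}
  \ip{v-Wv}{v}\ \in[0,+\infty].
$$
\end{definition}

Note that $\gamma_C(z,\alpha y;v)=\alpha\gamma_C(z,y;v)$ for
$\alpha>0$.

\begin{example}
(i) Let $C$ be polyhedral and let $L$ be the linear space parallel to
the face exposed by $y$. Then $J\Pi(z+sy)$ consists of orthogonal
projectors onto subspaces of $L$, and it contains the one onto $L$.
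So $\gamma_C(z,y;v)$ is $0$ for $v\in L$ and $+\infty$ otherwise.

(ii) Let $C=\{h\le0\}$ near $z$, with $h\in C^2$, $h(z)=0$ and
$y=\nabla h(z)\ne0$. Then
$\nabla\Pi(z+sy)=(I+sP\nabla^2h(z)P)^{-1}P$, where $P$ projects onto
$y^\perp$. So $\gamma_C(z,y;v)$ is $\nabla^2h(z)(v,v)$ for
$v\perp y$ and $+\infty$ otherwise.
\end{example}

The next lemma gives the geometric meaning of $\gamma_C$. It matters
that part (ii) holds for all small $t$, because several scenarios will
have to be treated at a common scale.

\begin{lemma}\label{lem:curv}
Let $z\in C$, $y\in N_C(z)$, $v\in\R^m$ and
$\gamma=\gamma_C(z,y;v)$.

(i) Let $z_j,z_j'\in C$, $y_j\in N_C(z_j)$ and $t_j\to0^+$. If
$z_j\to z$, $y_j\to y$ and $(z_j'-z_j)/t_j\to v$, then
$$
  \liminf_{j\to\infty}\ 2t_j^{-2}\ip{y_j}{z_j-z_j'}\ge\gamma.
$$

(ii) Let $\gamma<+\infty$ and $\epsilon>0$. There are $\hat z\in C$
and $\hat y\in N_C(\hat z)$, within $\epsilon$ of $z$ and $y$
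respectively, such that for every small $t>0$ some $z^t\in C$
satisfies
$$
  |z^t-\hat z-tv|\le\epsilon t,\qquad
  2\ip{\hat y}{\hat z-z^t}\le(\gamma+\epsilon)t^2.
$$
\end{lemma}

\begin{proof}
The function $\psi=\frac12\dist{\cdot}{C}^2$ has the Lipschitz
gradient $I-\Pi$. Denote by $m_s$ the minimum in the definition of
$\gamma$.

(i) Fix $s,\epsilon>0$. One has
$\ip{v'-\nabla\Pi(w)v'}{v'}\ge m_s-\epsilon$ for all $v'$ near $v$ and
almost all $w$ near $z+sy$. By mollification and Taylor's formula,
$$
  \psi(w+tv')\ge\psi(w)+t\ip{\nabla\psi(w)}{v'}
  +\tfrac12(m_s-\epsilon)t^2
$$
for all $w$ near $z+sy$, all $v'$ near $v$ and all small $t$. Take
$w=z_j+sy_j$, $t=t_j$ and $v'=(z_j'-z_j)/t_j$. Then
$\nabla\psi(w)=sy_j$ and
$\psi(z_j'+sy_j)\le\frac12|sy_j|^2=\psi(w)$. Hence
$2s\ip{y_j}{z_j-z_j'}\ge(m_s-\epsilon)t_j^2$ for large $j$. Since $s$
and $\epsilon$ are arbitrary, (i) follows.

(ii) Choose $s>0$ with $s(\gamma+\epsilon)<\epsilon^2$. As
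$m_s\le s\gamma$, there are points $w$ arbitrarily close to $z+sy$ at
which $W=\nabla\Pi(w)$ exists and
$\ip{v-Wv}{v}<s(\gamma+\epsilon)$. Take one so close that
$\hat z=\Pi(w)$ and $\hat y=(w-\hat z)/s$ are within $\epsilon$ of $z$
and $y$. Put $z^t=\Pi(w+tv)=\hat z+tWv+o(t)$. By \eqref{eq:firm},
$|v-Wv|<\epsilon$, which gives the first inequality. The second
follows by comparing
$$
  \psi(w+tv)=\tfrac12|s\hat y+tv+\hat z-z^t|^2
  \ge\psi(w)+st\ip{\hat y}{v}+s\ip{\hat y}{\hat z-z^t}
$$
with
$\psi(w+tv)=\psi(w)+st\ip{\hat y}{v}+\frac12t^2\ip{v-Wv}{v}+o(t^2)$.
\end{proof}

\begin{definition}[Condition (D)]\label{def:D}
An \emph{abnormal multiplier} at $\bar x$ is a finite family
$(\omega_i,y_i)_{i=1}^N$, $N\ge1$, in which no isolated point of
$\Omega$ occurs twice, such that
$$
  y_i\in N_C(z(\omega_i))\setminus\{0\},\qquad
  \sum_{i=1}^N A(\omega_i)^\top y_i=0.
$$
The solution $\bar x$ is \emph{abnormal} if such a family exists, and
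\emph{normal} otherwise. The \emph{definiteness condition} holds at
$\bar x$ if, for every abnormal multiplier and every $\xi\ne0$,
$$
  \sum_{i=1}^N\Big[\ip{y_i}{H_\xi(\omega_i)}
  +\gamma_C\big(z(\omega_i),y_i;A(\omega_i)\xi\big)\Big]>0.
  \leqno{\rm(D)}
$$
\end{definition}

Normality is the dual form of Robinson's qualification, and it makes
(D) vacuous. The following examples concern the remaining case.

\begin{example}\label{ex:D}
(i) Condition (D) holds at every solution, for any $\Omega$, in each
of two situations. In the first, $C$ is a cone and
$\ip{y}{f(\cdot,\omega)}$ has a positive definite Hessian for every
$\omega$ and every nonzero $y$ in the polar cone. In the second, $C$
is an ellipsoid and each $f(\cdot,\omega)$ is affine and injective.

(ii) The system $x_1+2x_2^2\le0$, $-x_1-x_2^2\le0$ has the single
solution $0$. Up to scaling, its abnormal multiplier is $(1,1)$, and
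(D) holds. The second constraint is not convex. At $(0,x_2)$ the
residual is $2x_2^2$, so there is no linear error bound, and the slope
conditions of \cite{Uder20a} fail.

(iii) Let $C=\{u\in\R^3:\ \max\{|u_1|,|u_2|\}\le u_3\}$,
$f(x,\omega)=(x_1,x_2,0)$ and $\bar x=0$. If $\Omega$ is a point, the
multipliers are the positive multiples of $(0,0,-1)$. They expose the
vertex of $C$, so (D) holds. If $\Omega=[0,1]$, the two vectors
$(\pm1,0,-1)$ form a multiplier, and (D) fails for $\xi=(0,1)$. Thus
(D) distinguishes set-valued deformations from single-valued ones,
even when the unperturbed problem is the same.
\end{example}

The excess of $F(p,x)$ over $C$ vanishes on all solutions, so it does
not record how deep a solution lies. A signed merit function will be
used instead. After a translation, assume $0\in\inte C$. The polar set
$C^\circ$ is then compact, and the gauge
$\mu(u)=\max_{y\in C^\circ}\ip{y}{u}$ satisfies $C=\{\mu\le1\}$. For a
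deformation $g$ and $w=(p,x)$, put
$$
  \varphi(w)=\max_{(\omega,y)\in\Omega\times C^\circ}
  \ip{y}{g(w,\omega)}-1,
$$
so that $\Solv(p)=\{x:\ \varphi(p,x)\le0\}$. The pairs attaining the
maximum are called \emph{active}. Let $\partial\varphi(w)$ be the
convex hull of the vectors $\nabla_w g(w,\omega)^\top y$ over the
active pairs. Its elements are written $(a,b)\in\R^k\times\R^n$. This
set is compact and depends upper semicontinuously on $w$. By Danskin's
theorem \cite[Theorem 4.13]{BonSha00}, its support function is the
directional derivative of $\varphi$ at $w$.

On a fixed product of closed balls around $(0,\bar x)$ there is
$K\ge1$ such that $\varphi$ is $K$-Lipschitz and, for all
$(a,b)\in\partial\varphi(w)$, one has $|(a,b)|\le K$ and
\begin{equation}\label{eq:weak}
  \varphi(w')\ge\varphi(w)+\ip{(a,b)}{w'-w}-K|w'-w|^2.
\end{equation}

The nonzero normals to $C$ at $u\in C$ are the positive multiples of
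those $y\in C^\circ$ with $\ip{y}{u}=1$. For fixed $\omega$ the active
vectors $y$ form a convex set, so active pairs with the same scenario
can be merged in any convex combination. Consequently,
\begin{equation}\label{eq:abn}
  \bar x\hbox{ is abnormal}\iff\varphi(0,\bar x)=0\hbox{ and }
  (a,0)\in\partial\varphi(0,\bar x)\hbox{ for some }a.
\end{equation}

The next lemma takes the place of slope conditions. It asks for a
bound on the ratio of the two partial gradients, and for no lower
bound on either of them. In it, $\phi(q,x)$ is any maximum, over a
compact index set, of functions that are jointly continuous together
with their gradients, and $\partial\phi$ is defined as above.

\begin{lemma}\label{lem:move}
Let $B=\ball{\bar x}{\rho}$, let $q(\tau)$, $0\le\tau\le\tau_1$, be a
$1$-Lipschitz curve, and put
$Z(\tau)=\{x\in B:\ \phi(q(\tau),x)\le0\}$. Suppose that, for all
$\tau$:

(i) $Z(\tau)\subseteq\ball{\bar x}{\rho/2}$;

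(ii) $|a|\le\ell|b|$ whenever $x\in B$, $\phi(q(\tau),x)>0$ and
$(a,b)\in\partial\phi(q(\tau),x)$.

\noindent Then for every $x_0\in Z(0)$ there is $x_1\in Z(\tau_1)$
with $|x_1-x_0|\le\ell\tau_1$.
\end{lemma}

\begin{proof}
By subdividing the curve, one may assume $\ell\tau_1\le\rho/2$. The
function
$$
  m(\tau)=\min\{\phi(q(\tau),x):\ |x-x_0|\le\ell\tau\}
$$
is Lipschitz and $m(0)\le0$. Let $\tau<\tau_1$ be a point where $m$
and $q$ are differentiable and $m(\tau)>0$, and let $x$ attain the
minimum. With $(a,b)$ ranging over $\partial\phi(q(\tau),x)$, the
minimax theorem and (ii) give
$$
  \min_{|h|\le\ell}\max_{(a,b)}\big[\ip{a}{q'(\tau)}+\ip{b}{h}\big]
  =\max_{(a,b)}\big[\ip{a}{q'(\tau)}-\ell|b|\big]\le0.
$$
For a minimizing $h$ one obtains
$m(\tau+s)\le\phi(q(\tau+s),x+sh)\le m(\tau)+o(s)$ as $s\to0^+$.
Thus $m'\le0$ almost everywhere on $\{m>0\}$, and so
$m(\tau_1)\le0$.
\end{proof}

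One more tool is quoted from \cite[Theorem 9.4.1 and Lemma
9.4.2]{AubFra90}. The Steiner point ${\rm st}(E)$ of a nonempty
compact convex set $E\subset\R^n$ belongs to $E$ and is Lipschitz in
$E$ for the Pompeiu--Hausdorff distance. The set
$E\cap\ball{u}{2\,\dist{u}{E}}$ is Lipschitz in $(E,u)$. Hence
\begin{equation}\label{eq:steiner}
  \mathcal R(E,u)={\rm st}\big(E\cap\ball{u}{2\,\dist{u}{E}}\big)
\end{equation}
is Lipschitz in $(E,u)$, belongs to $E$, and equals $u$ when $u\in E$.


\section{A condition for the Lipschitz behaviour of $\Solv$}
\label{Sect:3}

The first step turns (D), which concerns one point of the unperturbed
problem, into an inequality valid near that point for any deformation.

\begin{lemma}\label{lem:key}
Let $\bar x$ be abnormal and satisfy {\rm(D)}, and let $g$ be a
deformation. There are $\rho,c,M>0$ such that
\begin{equation}\label{eq:key}
\begin{split}
  \varphi(p',x')\ge\varphi(p,x)&+\ip{a}{p'-p}+\ip{b}{x'-x}\\
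  &+c|x'-x|^2-M|p'-p|^2
\end{split}
\end{equation}
whenever $p,p'\in\ball{0}{\rho}$, $x,x'\in\ball{\bar x}{\rho}$,
$(a,b)\in\partial\varphi(p,x)$ and $|b|\le\rho$.
\end{lemma}

\begin{proof}
Otherwise there are $w_j=(p_j,x_j)$ and $w_j'=(p_j',x_j')$ tending to
$(0,\bar x)$, and $(a_j,b_j)\in\partial\varphi(w_j)$ with $b_j\to0$,
such that
$$
  G_j:=\varphi(w_j')-\varphi(w_j)-\ip{(a_j,b_j)}{w_j'-w_j}
  <\tfrac1j|x_j'-x_j|^2-j|p_j'-p_j|^2.
$$
Put $t_j=|x_j'-x_j|$. Comparison with \eqref{eq:weak} shows that
$t_j>0$ for large $j$, that $p_j'-p_j=o(t_j)$ and that
$G_j=O(t_j^2)$. Along a subsequence, $(w_j'-w_j)/t_j\to(0,\xi)$ with
$|\xi|=1$. The numbers $\nu_j=1+\varphi(w_j)$ and
$\nu_j'=1+\varphi(w_j')$ tend to $1$. Since $b_j\to0$, they satisfy
\begin{equation}\label{eq:nu}
  \nu_j'-\nu_j=o(t_j).
\end{equation}

For a pair $(\omega,y)$ active at $w_j$, set
$$
  \theta_j(\omega,y)=\nu_j'-\nu_j
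  -\ip{y}{\nabla_wg(w_j,\omega)(w_j'-w_j)}.
$$
The point $(b_j,G_j)\in\R^{n+1}$ lies in the convex hull of the
compact set formed by the points
$(\nabla_xg(w_j,\omega)^\top y,\theta_j(\omega,y))$. Decrease its last
coordinate as far as this hull allows, and apply Carath\'eodory's
theorem in a supporting hyperplane. This gives at most $n+1$ active
pairs $(\omega_{ij},y_{ij})$ and convex weights $\alpha_{ij}$ with
\begin{equation}\label{eq:cara}
  \sum_i\alpha_{ij}\nabla_xg(w_j,\omega_{ij})^\top y_{ij}=b_j,\qquad
  \sum_i\alpha_{ij}\theta_j(\omega_{ij},y_{ij})\le G_j\le t_j^2/j.
\end{equation}
Both expressions are affine in $y$. After merging, the scenarios
$\omega_{ij}$ may therefore be assumed distinct for each $j$. Along a
further subsequence their number is constant and
$(\alpha_{ij},\omega_{ij},y_{ij})\to(\alpha_i,\omega_i,y_i)$. Two
limit scenarios can coincide only at a non-isolated point of $\Omega$.
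Also $y_i\in C^\circ$ and $\ip{y_i}{z(\omega_i)}=1$. So the pairs
$(\omega_i,\alpha_iy_i)$ with $\alpha_i>0$ form an abnormal
multiplier.

The points $z_{ij}=g(w_j,\omega_{ij})/\nu_j$ and
$z_{ij}'=g(w_j',\omega_{ij})/\nu_j'$ lie in $C$. Since
$\ip{y_{ij}}{z_{ij}}=1$, one has $y_{ij}\in N_C(z_{ij})$. By
\eqref{eq:nu}, $(z_{ij}'-z_{ij})/t_j\to A(\omega_i)\xi$. Moreover,
$$
  \nu_j'\ip{y_{ij}}{z_{ij}-z_{ij}'}=\nu_j'-\nu_j
  -\ip{y_{ij}}{g(w_j',\omega_{ij})-g(w_j,\omega_{ij})},
$$
so Taylor's formula yields
$$
  \theta_j(\omega_{ij},y_{ij})=\nu_j'\ip{y_{ij}}{z_{ij}-z_{ij}'}
  +\tfrac12t_j^2\ip{y_i}{H_\xi(\omega_i)}+o(t_j^2).
$$
Insert this in \eqref{eq:cara} and divide by $t_j^2/2$. As
$\ip{y_{ij}}{z_{ij}-z_{ij}'}\ge0$, the terms with $\alpha_i=0$ have
nonnegative lower limit. For the others, Lemma \ref{lem:curv}(i)
applies. The result is
$$
  \sum_{\alpha_i>0}\alpha_i\Big[\ip{y_i}{H_\xi(\omega_i)}
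  +\gamma_C\big(z(\omega_i),y_i;A(\omega_i)\xi\big)\Big]\le0,
$$
which contradicts (D).
\end{proof}

The next theorem is a quantitative counterpart of the
Robinson--Ursescu theorem. The deformation in it need not be solvable.

\begin{theorem}[Lipschitz continuity inside the domain]\label{thm:RU}
Let $g$ be a deformation of $f$. Suppose that:

(i) $\bar x$ is abnormal;

(ii) condition {\rm(D)} holds at $\bar x$.

\noindent Then there are $\rho,\delta,\kappa>0$ such that, with
$$
  \Sigma(p)=\Solv(p)\cap\ball{\bar x}{\rho},\qquad
  \mathcal D=\{p:\ |p|<\delta,\ \Sigma(p)\ne\varnothing\}
$$
and $\Delta(p)=\dist{p}{\R^k\setminus\mathcal D}$, one has
$\Sigma(0)=\{\bar x\}$ and
\begin{equation}\label{eq:RU}
  \haus{\Sigma(p)}{\Sigma(p')}\le
  \frac{\kappa\,|p-p'|}{\sqrt{\Delta(p)+|p-p'|}}
  \qquad\hbox{for all distinct }p,p'\in\mathcal D.
\end{equation}
\end{theorem}

\begin{proof}
Take $\rho,c,M$ from Lemma \ref{lem:key}, with $\rho$ small enough for
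\eqref{eq:weak} to apply, and put $B=\ball{\bar x}{\rho}$. By
\eqref{eq:abn} and \eqref{eq:key},
$\varphi(0,x)\ge c|x-\bar x|^2$ on $B$. Thus $\Sigma(0)=\{\bar x\}$.
Choose $\delta\le\min\{1,\rho\}$ with $12K\delta\le c\rho^2$. In the
rest of the proof $|p|,|p'|<\delta$ and $x\in B$. Then
\begin{equation}\label{eq:trap}
  \varphi(p,x)\le2K\delta\quad\Longrightarrow\quad
  |x-\bar x|\le\rho/2.
\end{equation}
This will ensure hypothesis (i) of Lemma \ref{lem:move} each time that
lemma is used.

Let $v(p)=\min_{x\in B}\varphi(p,x)$, so that $|v(p)|\le K|p|$. By
\eqref{eq:trap}, a minimizer $x_p$ is interior to $B$. Hence
$\partial\varphi(p,x_p)$ contains an element $(a,0)$, and
\eqref{eq:key} gives
\begin{equation}\label{eq:growth}
  \varphi(p,x)\ge v(p)+c|x-x_p|^2.
\end{equation}
After enlarging $M$, one has $M\ge1$ and
\begin{equation}\label{eq:G}
  \varphi(p,x)+\ip{a}{p'-p}\le v(p')+M\big(|p'-p|^2+|b|^2\big)
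\end{equation}
for \emph{all} $(a,b)\in\partial\varphi(p,x)$. Indeed, for
$|b|\le\rho$ this follows from \eqref{eq:key} with $x'=x_{p'}$,
because $\ip{b}{h}+c|h|^2\ge-|b|^2/(4c)$. For $|b|>\rho$ it holds
because the left side and $v(p')$ are bounded.

\emph{Step 1: a square root estimate.} With $p'=p$, inequality
\eqref{eq:G} reads
\begin{equation}\label{eq:PL}
  \varphi(p,x)-v(p)\le M|b|^2.
\end{equation}
Fix $p$ and consider $\phi(q,x)=\varphi(p,x)-v(p)-q^2$, with $q\in\R$.
Where $\phi>0$, \eqref{eq:PL} gives $2|q|\le2\sqrt M|b|$. So Lemma
\ref{lem:move} has the following consequence. If $0\le s'\le s$ and
$\varphi(p,x)\le v(p)+s^2\le2K\delta$, there is $x'\in B$ with
\begin{equation}\label{eq:E}
  \varphi(p,x')\le v(p)+(s')^2,\qquad|x'-x|\le2\sqrt M(s-s').
\end{equation}
Let $p,p'\in\mathcal D$ and $x\in\Sigma(p')$. Apply \eqref{eq:E} with
$s^2=K|p-p'|-v(p)$ and $(s')^2=-v(p)$. By symmetry one obtains
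\begin{equation}\label{eq:holder}
  \haus{\Sigma(p)}{\Sigma(p')}\le2\sqrt{KM|p-p'|}.
\end{equation}

\emph{Step 2: the use of solvability.} Let $\Delta(p)>0$ and
$(a,b)\in\partial\varphi(p,x)$. Since $v\le0$ on $\mathcal D$, one may
take $p'-p$ along $a$ in \eqref{eq:G} and discard $v(p')$. This gives
\begin{equation}\label{eq:glaeser}
  \varphi(p,x)+\tau|a|\le M(\tau^2+|b|^2),\qquad0<\tau\le\Delta(p),
\end{equation}
the endpoint being included by continuity. Suppose $\varphi(p,x)>0$.
Then $b\ne0$ by \eqref{eq:PL}. If $|b|\le\Delta(p)$, the choice
$\tau=|b|$ gives $|a|\le2M|b|$. Otherwise, the choice $\tau=\Delta(p)$
gives $|a|^2\le K|a|\le2KM|b|^2/\Delta(p)$. As $\Delta(p)\le1$, in
both cases
$$
  |a|\le2KM\,\Delta(p)^{-1/2}\,|b|.
$$
If $|p-p'|\le\Delta(p)/2$, then $\Delta\ge\Delta(p)/2$ on the segment
$[p,p']$. Lemma \ref{lem:move}, applied in both directions, yields
$$
  \haus{\Sigma(p)}{\Sigma(p')}\le
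  2\sqrt2\,KM\,\Delta(p)^{-1/2}|p-p'|.
$$
If $|p-p'|>\Delta(p)/2$, use \eqref{eq:holder} instead. In either case
\eqref{eq:RU} holds with $\kappa=4KM$.
\end{proof}

In particular, $\Sigma$ is locally Lipschitz on $\inte\mathcal D$,
with modulus at most $\kappa\Delta(p)^{-1/2}$. The inequality
$x^2\le p$ shows that this exponent is sharp. The distance $\Delta$ is
measured in the given parameter space, which need not contain any
right-hand side perturbation.

The sets $\Sigma(p)$ can be thin and nonconvex, as deformations of
Example \ref{ex:D}(ii) show. A further argument is therefore needed to
obtain solution functions.

\begin{theorem}[Implicit functions without regularity]\label{thm:IFT}
Let $g$ be a deformation of $f$. Suppose that:

(i) $g$ is solvable;

(ii) condition {\rm(D)} holds at $\bar x$.

\noindent Then there is a Lipschitz mapping $R$, defined near
$(0,\bar x)$, such that
\begin{equation}\label{eq:retr}
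  R(p,x)\in\Solv(p),\qquad\hbox{and}\qquad
  R(p,x)=x\ \hbox{ whenever }x\in\Solv(p).
\end{equation}
In particular, $\Solv$ has the Aubin property at $(0,\bar x)$.
\end{theorem}

\begin{proof}
The last assertion follows from \eqref{eq:retr}, because
$\dist{x}{\Solv(p')}\le|R(p,x)-R(p',x)|$ for $x\in\Solv(p)$.

The normal case is classical. If $\varphi(0,\bar x)<0$, take
$R(p,x)=x$. Otherwise \eqref{eq:abn}, separation and upper
semicontinuity give $h\in\R^n$ with $\ip{b}{h}\le-1$ for all
$(a,b)\in\partial\varphi(w)$ and all $w$ near $(0,\bar x)$. Then
$R(p,x)=x+\max\{\varphi(p,x),0\}h$ has the required properties.

Now let $\bar x$ be abnormal, and keep the notation of the preceding
proof. By solvability, $\ball{0}{2\delta_1}\subseteq\mathcal D$ for
some $\delta_1>0$. By \eqref{eq:RU}, $\Sigma$ is Lipschitz on
$\ball{0}{\delta_1}$, and hence so is $\conv\Sigma$. For
$|p|\le\delta_1$ put $r=r(p)=\sqrt{-v(p)}$. Then $r(p)\to0$ as
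$p\to0$, and by \eqref{eq:growth} the diameter of $\Sigma(p)$ is at
most $2r/\sqrt c$.

Since $\varphi(p,x)\ge-r^2$, inequality \eqref{eq:glaeser} gives
$\tau|a|\le r^2+M(\tau^2+|b|^2)$ for $0<\tau\le\delta_1$. Take for
$\tau$ a fixed small multiple of the bounded quantity $|b|+r$, or let
$\tau\to0$ if that quantity vanishes. One finds a constant $M_1$ with
\begin{equation}\label{eq:ab}
  |a|\le M_1(|b|+r),\qquad x\in B,\ (a,b)\in\partial\varphi(p,x).
\end{equation}

\emph{Step 1: $\Sigma(p)$ is close to its convex hull.} The claim is
that
\begin{equation}\label{eq:hull}
  \dist{u}{\Sigma(p)}\le\frac{4K}{c\rho}\,r^2,\qquad
  u\in\conv\Sigma(p).
\end{equation}
If $r=0$, then $\Sigma(p)$ is a single point. So let $r>0$ and
$u\notin\Sigma(p)$, and let $x$ be a point of $\Sigma(p)$ nearest to
$u$. It is interior to $B$ and $\varphi(p,x)=0$. By \eqref{eq:PL},
$b\ne0$ for all $(a,b)\in\partial\varphi(p,x)$. The Fritz John
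condition then shows that $u-x$ is a positive multiple of one such
$b$.

If $|b|\le\rho$, then \eqref{eq:key} gives $\ip{b}{x'-x}\le0$ for all
$x'\in\Sigma(p)$. Hence $\ip{b}{u-x}\le0$, which is impossible. So
$|b|>\rho$. By \eqref{eq:weak}, $\ip{b}{x'-x}\le4Kr^2/c$ for all
$x'\in\Sigma(p)$. Hence $|b||u-x|\le4Kr^2/c$, and \eqref{eq:hull}
follows.

\emph{Step 2: convex subsets of $\Sigma(p)$.} Define
$$
  \phi(p,u,x)=\varphi(p,x)+2K|x-u|^2,\qquad
  T(p,u)=\{x\in B:\ \phi(p,u,x)\le0\}.
$$
By \eqref{eq:weak}, $T(p,u)$ is a compact convex subset of
$\Sigma(p)$. It contains $u$ if $u\in\Sigma(p)$. Put $\eta=1/(36KM)$,
and choose $0<\delta_2\le\delta_1$ so that
$4Kr(p)/(c\rho)\le\sqrt M\eta$ for $|p|\le\delta_2$.

Let $|p|\le\delta_2$ and $u\in\conv\Sigma(p)$. Apply \eqref{eq:hull},
and then \eqref{eq:E} with $s=r$ and $s'=(1-\eta)r$. This produces
$x'\in B$ with $\varphi(p,x')\le-\eta r^2$ and
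$|x'-u|\le3\sqrt M\eta r$. By the choice of $\eta$,
$$
  \phi(p,u,x')\le-\eta r^2/2.
$$
In particular, $T(p,u)\ne\varnothing$.

Let now $x\in B$ satisfy $\phi(p,u,x)>0$. The elements of
$\partial\phi(p,u,x)$ have the form
$$
  \big(a,\ 4K(u-x),\ \tilde b\big),\qquad
  \tilde b=b+4K(x-u),\quad(a,b)\in\partial\varphi(p,x).
$$
By \eqref{eq:weak} and $K\ge1$, one has
$\phi(p,u,x')\ge\phi(p,u,x)+\ip{\tilde b}{x'-x}+|x'-x|^2$. Therefore
$$
  \eta r^2/2+|x'-x|^2\le|\tilde b|\,|x'-x|.
$$
It follows that $|x'-x|\le|\tilde b|$ and
$r\le\sqrt{2/\eta}\,|\tilde b|$. In turn $|x-u|$, then $|b|$, and by
\eqref{eq:ab} also $|a|$, are bounded by fixed multiples of
$|\tilde b|$. So there is a constant $\ell$, independent of $p$, $u$
and $x$, such that
\begin{equation}\label{eq:ratio}
  |(a,4K(u-x))|\le\ell\,|\tilde b|.
\end{equation}

\emph{Step 3: the retraction.} With $\mathcal R$ as in
\eqref{eq:steiner}, the mapping $U(p,x)=\mathcal R(\conv\Sigma(p),x)$
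is Lipschitz on $\ball{0}{\delta_2}\times B$. Thus
$(p,x)\mapsto(p,U(p,x))$ sends segments to Lipschitz curves in the
graph of $\conv\Sigma$. Along these curves \eqref{eq:ratio} holds.
Lemma \ref{lem:move}, with $q=(p,u)$, shows that $T(p,U(p,x))$ is
Lipschitz in $(p,x)$ for the Pompeiu--Hausdorff distance. Hence
$$
  R(p,x)=\mathcal R\big(T(p,U(p,x)),\,U(p,x)\big)
$$
is Lipschitz and takes its values in $\Sigma(p)$. If $x\in\Sigma(p)$,
then $U(p,x)=x\in T(p,x)$, and so $R(p,x)=x$.
\end{proof}

\begin{corollary}[From lower semicontinuity to Lipschitz continuity]
Let $g$ be of class $C^2$ for all $x\in\R^n$ and all $p$ near $0$.
Suppose that:

(i) $\Solv(0)\ne\varnothing$, and the sets $\Solv(p)$ are uniformly
bounded for $p$ near $0$;

(ii) condition {\rm(D)} holds at every point of $\Solv(0)$;

(iii) $\Solv$ is lower semicontinuous at $0$.

\noindent Then $\Solv$ is Lipschitz near $0$ for the
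Pompeiu--Hausdorff distance. In particular, it is Lipschitz upper
semicontinuous at $0$ in the sense of \cite{Uder20a}.
\end{corollary}

\begin{proof}
Theorem \ref{thm:IFT} gives the Aubin property at $(0,x)$ for each
$x\in\Solv(0)$. Finitely many of the corresponding open neighbourhoods
cover the compact set $\Solv(0)$. By (i) and the closedness of the
graph, they also cover $\Solv(p)$ for all small $p$. The largest of
their constants is a Lipschitz constant for $\Solv$.
\end{proof}


\section{Necessity of the condition}\label{Sect:4}

In this section $\bar x=0$ and, as before, $0\in\inte C$. Let $B$ be a
closed ball centred at $0$, inside the domain of $f$, and let
$\|\cdot\|$ be the $C^2$ norm on $B\times\Omega$. For a mapping $h$ of
class $C^2$, write
$$
  \mu_h(x)=\max_{\omega\in\Omega}\mu(h(x,\omega)).
$$
Thus $h(x,\Omega)\subseteq C$ if and only if $\mu_h(x)\le1$. If $h$ is
multiplied by a positive function of $x$, so is $\mu_h$.

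The first result says that, when (D) fails, an abnormal solution can
be made to coexist with a strict one.

\begin{lemma}\label{lem:split}
Suppose that {\rm(D)} fails. Then there are mappings $\tilde f$ of
class $C^2$, with $\|\tilde f-f\|$ arbitrarily small, for which $0$ is
an abnormal solution and $\min_B\mu_{\tilde f}<1$.
\end{lemma}

\begin{proof}
Let $(\omega_i,y_i)_{i=1}^N$ and a unit vector $\xi$ violate (D).
Scale the multiplier so that $\sum_i\ip{y_i}{z(\omega_i)}=1$. The
numbers $\gamma_i=\gamma_C(z(\omega_i),y_i;A(\omega_i)\xi)$ are
finite, and
\begin{equation}\label{eq:viol}
  \sum_i\big[\ip{y_i}{H_\xi(\omega_i)}+\gamma_i\big]\le0.
\end{equation}
Fix a small $\epsilon>0$. Below, $t\in(0,\epsilon)$ is chosen last and
as small as needed, and the constants in $O(\cdot)$ depend neither on
$\epsilon$ nor on $t$. Continuous functions on $\Omega$ are measured
in the maximum norm, and $f(x)$ stands for $f(x,\cdot)$.

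Take $\hat z_i$, $\hat y_i$ and $z_i^t$ from Lemma
\ref{lem:curv}(ii). Since no isolated scenario is repeated, one can
choose \emph{distinct} points $\hat\omega_i$ arbitrarily near the
$\omega_i$. Hence there are continuous functions
$\chi_i:\Omega\to[0,1]$ with disjoint supports and
$\chi_i(\hat\omega_i)=1$, such that on the support of $\chi_i$ the
functions $z$, $A$ and $H_\xi$ are within $\epsilon$ of their values
at $\omega_i$. With $\chi_0=1-\sum_{i\ge1}\chi_i$, set
$$
  \hat z=\chi_0(1-\epsilon)z+\sum_{i\ge1}\chi_i\hat z_i,\qquad
  z^t=\chi_0\big[(1-\epsilon)z+tA\xi\big]+\sum_{i\ge1}\chi_iz_i^t.
$$
For small $t$ both functions take values in $C$, because $C$ is convex
and $0\in\inte C$. Moreover,
$$
  \hat z-z=O(\epsilon),\qquad z^t-\hat z-tA\xi=O(\epsilon t).
$$
For continuous $\zeta:\Omega\to\R^m$, define
$$
  \lambda(\zeta)=\frac{\sum_i\ip{\hat y_i}{\zeta(\hat\omega_i)}}
  {\sum_i\ip{\hat y_i}{\hat z_i}}.
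$$
The denominator is $1+O(\epsilon)$. One has $\lambda(\hat z)=1$ and
$\lambda(Ax)=O(\epsilon|x|)$. The mapping
$$
  h(x)=f(x)+\hat z-z-\lambda(Ax)\hat z
$$
satisfies $\|h-f\|=O(\epsilon)$, $h(0)=\hat z$,
$\lambda\circ\nabla h(0)=0$ and $z^t-h(t\xi)=O(\epsilon t)$. By Lemma
\ref{lem:curv}(ii) and Taylor's formula,
\begin{align*}
  1\ge\lambda(z^t)&\ge
  1-\tfrac12t^2\textstyle\sum_i\gamma_i-O(\epsilon t^2),\\
  \lambda(h(t\xi))&=
  1+\tfrac12t^2\textstyle\sum_i\ip{y_i}{H_\xi(\omega_i)}
  +O(\epsilon t^2).
\end{align*}
In view of \eqref{eq:viol}, the number $\sigma=\lambda(z^t-h(t\xi))$
satisfies $-O(\epsilon t^2)\le\sigma\le O(t^2)$. Put
$$
  \beta=\epsilon t^2+\frac{\max\{\sigma,0\}}{\lambda(z^t)},\qquad
  \zeta=(1-\beta)z^t-h(t\xi).
$$
Then $0<\beta=O(t^2)$, $\zeta=O(\epsilon t)$ and
$\lambda(\zeta)=O(\epsilon t^2)$. Finally, define
$$
  \tilde f(x)=h(x)
  +\frac{\ip{\xi}{x}}{t}\big(\zeta-\lambda(\zeta)\hat z\big)
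  +\frac{\ip{\xi}{x}^2}{t^2}\lambda(\zeta)\hat z.
$$
The estimates above give $\|\tilde f-f\|=O(\epsilon)$. Since
$\tilde f(0)=\hat z$ and $\lambda\circ\nabla\tilde f(0)=0$, the family
$(\hat\omega_i,\hat y_i)$ is an abnormal multiplier for $\tilde f$ at
the solution $0$. Since $\tilde f(t\xi)=(1-\beta)z^t$, one has
$\mu_{\tilde f}(t\xi)\le1-\beta<1$.
\end{proof}

A solution function could simply avoid the abnormal point produced by
this lemma. The next proof uses the lemma to build an obstruction that
no solution function can avoid.

\begin{theorem}[Solvable deformations without stability]\label{thm:conv}
Suppose that {\rm(D)} fails at $\bar x$. Then $f$ has a solvable
deformation, with a scalar parameter, for which one of the following
holds:

(i) $\Solv$ is not Lipschitz l.s.c. at $(0,\bar x)$;

(ii) no continuous function $x(\cdot)$ near $0$ satisfies
$x(0)=\bar x$ and $x(p)\in\Solv(p)$. Moreover, there are
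$x_j\in\Solv(2^{-j})$, for all large $j$, such that $x_j\to\bar x$ and
$\Solv$ is not Lipschitz l.s.c. at $(2^{-j},x_j)$.
\end{theorem}

\begin{proof}
By \eqref{eq:weak} and \eqref{eq:abn}, there is $K\ge1$ such that
\begin{equation}\label{eq:low}
  \mu_h(0)=1,\qquad\mu_h(x)\ge1-K|x|^2\quad\hbox{on }B,
\end{equation}
whenever $\|h-f\|\le1$ and $0$ is an abnormal solution for $h$. This
applies to $h=f$, because (D) fails. Shrink $B$ so that
$K|x|^2\le1/2$ on it. There are three cases.

\emph{Case 1: points with $\mu_f<1$ accumulate at $0$.} Take
$g=(1+p)f$. Each of those points solves the inclusion for all small
$|p|$, so $g$ is solvable. For $p>0$, \eqref{eq:low} shows that every
solution in $B$ satisfies $K|x|^2\ge p/(1+p)$. Thus (i) holds.

\emph{Case 2: $\mu_f\ge1$ near $0$, with equality at nonzero points
$u_j\to0$.} Take $g=(1+p^3-p|x|^4)f$. For small $p\le0$ the point $0$
is a solution, and for $0<p\le|u_j|^2$ so is $u_j$. Hence $g$ is
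solvable. For $p>0$, every solution near $0$ satisfies
$|x|\ge\sqrt p$. Again (i) holds.

\emph{Case 3: after shrinking $B$, one has $\mu_f>1$ on
$B\setminus\{0\}$.} The first task is to find nearby inclusions with
two solutions and no strict solution.

Fix $\epsilon\in(0,1)$. Take $\tilde f$ from Lemma \ref{lem:split}
with $\|\tilde f-f\|\le\epsilon$, and put $\psi=\log\mu_{\tilde f}$.
By \eqref{eq:low},
$$
  \psi(0)=0,\qquad\psi(x)\ge-2K|x|^2\quad\hbox{on }B,\qquad
  \min_B\psi<0.
$$
Since $0$ is the only minimizer of $\mu_f$ on $B$, the mapping
$\tilde f$ can be taken so close to $f$ that all minimizers of $\psi$
satisfy $3K|x|<\epsilon$.

For some $b\in\ball{0}{\epsilon}$, the function $\psi-\ip{b}{\cdot}$
has more than one minimizer on $B$. To see this, suppose that the
minimizer $x(b)$ is always unique. It is then continuous in $b$, by
compactness. Comparing the two minimization problems gives
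$\ip{b}{x(b)-x(0)}\ge0$. Hence
$$
  \ip{b+3Kx(b)}{b}\ge\epsilon^2-3K|x(0)|\,\epsilon>0
  \qquad\hbox{for }|b|=\epsilon.
$$
By Brouwer's theorem, $b+3Kx(b)=0$ for some $b\in\ball{0}{\epsilon}$.
For this $b$, comparison of $x(b)$ with the point $0$ yields
$$
  K|x(b)|^2\le\psi(x(b))+3K|x(b)|^2=\psi(x(b))-\ip{b}{x(b)}\le0.
$$
So $x(b)=0$ and $b=0$. Then $0$ minimizes $\psi$, contrary to
$\min_B\psi<0$.

Take $b$ with more than one minimizer, and let $c_0$ be the minimum
value. The mapping $\hat f=\exp(-\ip{b}{x}-c_0)\tilde f$ satisfies
$\mu_{\hat f}\ge1$ on $B$, with equality at two points at least. As
$\epsilon\to0$, one has $c_0\to0$ and $\|\hat f-f\|\to0$. Hence there
are mappings $f_j$ and points $x_j\ne x_j'$ of $B$ such that
$$
  \|f_j-f\|\le\epsilon_j:=2^{-j^2},\qquad
  \mu_{f_j}\ge1\hbox{ on }B,\qquad
  \mu_{f_j}(x_j)=\mu_{f_j}(x_j')=1.
$$
Both $x_j$ and $x_j'$ tend to $0$, the only point of $B$ where
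$\mu_f=1$.

It remains to join the $f_j$ in one solvable deformation. Take smooth
functions $\chi,\alpha:\R\to[0,1]$ such that $\chi=1$ on $[-1,1]$,
$\chi=0$ outside $[-2,2]$, and $\alpha>0$ exactly on $(0,1)$. Put
$$
  p_j=2^{-j},\qquad s_j=2^{j+3}(p-p_j),\qquad\chi_j=\chi(s_j).
$$
As functions of $p$, the $\chi_j$ have disjoint supports. With $L$ a
Lipschitz constant of $\mu$, define
\begin{align*}
  q_j(p,x)=\epsilon_j\big[&\alpha(-s_j)\ip{x_j'-x_j}{x-x_j}
  +\alpha(s_j)\ip{x_j-x_j'}{x-x_j'}\\
  &-2L\chi_j(1-\chi_j)\big]
\end{align*}
and, for $x\in B$,
$$
  g=\exp\Big(\sum_jq_j\Big)\Big(f+\sum_j\chi_j\,(f_j-f)\Big).
$$
The $j$-th terms of both series have $C^2$ norm $O(4^j\epsilon_j)$ and
vanish at $p=0$. So $g$ is a deformation of $f$.

To check solvability, consider the possible values of the $\chi_j$. If
all of them vanish at $p$, then $0\in\Solv(p)$. If $\chi_j=1$, then
$x_j\in\Solv(p)$ for $p\le p_j$ and $x_j'\in\Solv(p)$ for $p\ge p_j$.
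If $0<\chi_j<1$, the terms with $\alpha$ vanish, and
$h=f+\chi_j(f_j-f)$ satisfies
$$
  \min\{\mu_h(0),\mu_h(x_j)\}\le1+L\epsilon_j\min\{\chi_j,1-\chi_j\}
  \le\exp\big(2L\epsilon_j\chi_j(1-\chi_j)\big).
$$
So $0$ or $x_j$ belongs to $\Solv(p)$. Thus $g$ is solvable.

Finally, $\mu_{f_j}\ge1$ on $B$. Hence, for $p$ slightly smaller than
$p_j$, all solutions lie in the half-space
$\ip{x_j'-x_j}{x-x_j}\le0$. For $p$ slightly larger than $p_j$, they
lie in the half-space $\ip{x_j-x_j'}{x-x_j'}\le0$. These half-spaces
are at distance $|x_j-x_j'|>0$. So no selection of $\Solv$ is
continuous at $p_j$, and $\Solv$ is not Lipschitz l.s.c. at
$(p_j,x_j)$. This proves (ii).
\end{proof}

The main result can now be assembled.

\begin{theorem}[When solvability implies stability]\label{thm:main}
Let $\Omega$ be a nonempty compact metric space, let $C\subset\R^m$ be
closed and convex with $\inte C\ne\varnothing$, let $f$ be of class
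$C^2$, and let $f(\bar x,\Omega)\subseteq C$. The following assertions
are equivalent:
\begin{itemize}
\item[(a)] condition {\rm(D)} holds at $\bar x$;
\item[(b)] every solvable deformation admits, near $(0,\bar x)$, a
Lipschitz mapping $R$ satisfying \eqref{eq:retr};
\item[(c)] for every solvable deformation, $\Solv$ has the Aubin
property at $(0,\bar x)$;
\item[(d)] for every solvable deformation, $\Solv$ is Lipschitz l.s.c.
at all points of its graph in some neighbourhood of $(0,\bar x)$;
\item[(e)] every solvable deformation admits, near $0$, a Lipschitz
function $x(\cdot)$ with $x(0)=\bar x$ and $x(p)\in\Solv(p)$.
\end{itemize}
They remain equivalent if only scalar parameters are allowed.
\end{theorem}

\begin{proof}
Theorem \ref{thm:IFT} and its proof give
(a)$\Rightarrow$(b)$\Rightarrow$(c). The implication
(c)$\Rightarrow$(d) follows from the definitions, and
(b)$\Rightarrow$(e) by taking $x(p)=R(p,\bar x)$. If (a) fails, the
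deformation of Theorem \ref{thm:conv}, whose parameter is scalar,
violates both (d) and (e).
\end{proof}

\begin{remark}
(i) The proof of sufficiency uses (D) only for multipliers with
$N\le n+1$, while the proof of necessity allows any $N$. So it is
enough to test (D) on at most $n+1$ scenarios at a time.

(ii) Theorem \ref{thm:main} concerns all deformations together. A
particular one may be stable although (D) fails. This is the case for
$p^3+x^3\ge0$, the inequality behind \cite[Example 3.2]{Uder20a}. The
same unperturbed problem has the solvable deformation $p+x^3\ge0$,
whose solution mapping is not Lipschitz l.s.c. at $(0,0)$.
\end{remark}


\section{Lipschitz semicontinuity at the reference point}\label{Sect:5}

If estimates are wanted only at $(0,\bar x)$, as in \cite{Uder20a},
one does not need every multiplier to be definite. It is enough that
each \emph{pair} of critical directions is detected by some
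multiplier. Let
$$
  \mathcal K=\{\xi:\ \ip{y}{A(\omega)\xi}\le0
  \hbox{ for all }\omega\in\Omega,\ y\in N_C(z(\omega))\}.
$$
The \emph{pair condition} holds at $\bar x$ if, for all
$\xi_1,\xi_2\in\mathcal K$ not both zero, some abnormal multiplier
satisfies
$$
  \sum_i\ip{y_i}{H_{\xi_1}(\omega_i)+H_{\xi_2}(\omega_i)}>0.
  \leqno{\rm(P)}
$$

\begin{theorem}[Calmness and Lipschitz lower semicontinuity]
\label{thm:pair}
Let $\bar x$ be abnormal.

(i) If {\rm(P)} holds, then for every solvable deformation there are
$\rho,\ell>0$ such that, for all small $p$,
$$
  \varnothing\ne\Solv(p)\cap\ball{\bar x}{\rho}\subseteq
  \ball{\bar x}{\ell|p|}.
$$
In particular, $\Solv$ is calm and Lipschitz l.s.c. at $(0,\bar x)$.

(ii) Let $\Omega$ be finite and $C$ polyhedral, and suppose that
{\rm(P)} fails. Then some $\tilde f$ of class $C^2$, agreeing with $f$
up to second order at $\bar x$, has a solvable deformation whose
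solution mapping is not Lipschitz l.s.c. at $(0,\bar x)$.
\end{theorem}

\begin{proof}
(i) Nonemptiness follows from solvability. If the inclusion fails,
there are $p_j\to0$ and $x_j\in\Solv(p_j)$ with $x_j\to\bar x$ and
$|x_j-\bar x|>j|p_j|$. By solvability there are $x_j'\in\Solv(-p_j)$
with $x_j'\to\bar x$. Put $t_j=\max\{|x_j-\bar x|,|x_j'-\bar x|\}$.
Along a subsequence,
$$
  (x_j-\bar x)/t_j\to\xi_1,\qquad(x_j'-\bar x)/t_j\to\xi_2.
$$
These limits are not both zero. They lie in $\mathcal K$, because
$p_j=o(t_j)$. For the multiplier given by (P), the function
$$
  \Lambda(p,x)=\sum_i\ip{y_i}{g(p,x,\omega_i)-z(\omega_i)}
$$
is nonpositive on $\grph\Solv$. Both $\Lambda$ and $\nabla_x\Lambda$
vanish at $(0,\bar x)$. In the following sum the terms linear in $p_j$
cancel:
$$
  0\ge\Lambda(p_j,x_j)+\Lambda(-p_j,x_j')
  =\tfrac12t_j^2\sum_i
  \ip{y_i}{H_{\xi_1}(\omega_i)+H_{\xi_2}(\omega_i)}+o(t_j^2).
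$$
This contradicts (P).

(ii) Stack the finitely many scenarios, translate, and restrict to a
neighbourhood. One may then assume that $\Omega$ is a point,
$\bar x=0$, $f(0)=0$, and $C$ is a polyhedral cone. The multipliers
are the nonzero $y\in N_C(0)$ with $A^\top y=0$, and
$\mathcal K=A^{-1}(C)$. Fix $e\in\inte C$, write
$Q(\xi)=\frac12H_\xi$, and put
$$
  \tilde f(x)=Ax+Q(x)+|x|^{5/2}e.
$$
Suppose that $\xi\in\mathcal K\setminus\{0\}$ and a vector $d$ satisfy
$\ip{y}{Q(\xi)+d}\le0$ for all multipliers $y$. By Farkas' lemma,
$Aw+Q(\xi)+d\in C$ for some $w$. The term of order $s^{5/2}$ dominates
the remainder $O(s^3)$, so
\begin{equation}\label{eq:arc}
  \tilde f(s\xi+s^2w)+s^2d\in\inte C\qquad\hbox{for all small }s>0.
\end{equation}

If some $\xi\in\mathcal K\setminus\{0\}$ has $\ip{y}{Q(\xi)}\le0$ for
all multipliers, then \eqref{eq:arc} with $d=0$ gives strict solutions
arbitrarily near $0$. In this case put $d_0=e$; the deformation
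$\tilde f+pd_0$ is solvable.

Otherwise, let $(\xi_1,\xi_2)$ violate (P). Both vectors are then
nonzero. Put $d_0=Q(\xi_1)$. Apply \eqref{eq:arc} with
$(\xi,d)=(\xi_2,d_0)$ for $p=s^2$, and with $(\xi,d)=(\xi_1,-d_0)$ for
$p=-s^2$. Again $\tilde f+pd_0$ is solvable.

In both cases $\ip{y}{d_0}\ne0$ for some multiplier $y$. Solutions
$x=O(|p|)$ would give
$0\ge\ip{y}{\tilde f(x)+pd_0}=p\ip{y}{d_0}+O(p^2)$ for both signs of
$p$, which is impossible.
\end{proof}

\begin{example}
(i) Pairs cannot be replaced by single directions. Identify $\R^2$
with the complex plane, and let $\Omega$ be the set of cube roots of
unity. The residual of the system ${\rm Re}(\omega x^2)\le0$,
$\omega\in\Omega$, grows quadratically in every direction. Yet its
deformation ${\rm Re}(\omega(x^2-p))\le0$ amounts to $x^2=p$. It is
solvable for all real $p$, with $|x|=\sqrt{|p|}$.

(ii) The scalar system $x^2\le0$, $-x^2\le0$ satisfies (P) but not
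(D). Every solvable deformation of it has a solution mapping that is
calm and Lipschitz l.s.c. at the origin. By Theorem \ref{thm:conv},
one of them nevertheless has no continuous solution function through
the origin.
\end{example}


\section{Consequences for the optimal value function}\label{Sect:6}

Let $g$ be a deformation and let $X$ be a compact neighbourhood of
$\bar x$ on which $g$ is defined for all small $p$. Given a Lipschitz
function $\vartheta(p,x)$, consider the problems
$$
  \min\ \vartheta(p,x)\quad\hbox{subject to}\quad x\in X,\quad
  F(p,x)\subseteq C,\leqno(\mathcal P_p)
$$
and denote by $\val(p)$ their optimal value, with
$\inf\varnothing=+\infty$. In \cite[Section 4]{Uder20a} the calmness
of $\val$ is derived from slope conditions. Without them $\val$ may
jump. The next result shows that, under (D), a jump is the only
alternative to Lipschitz continuity.

\begin{theorem}[Lipschitz continuity of $\val$]
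Suppose that:

(i) $\bar x$ is the only optimal solution of $(\mathcal P_0)$;

(ii) $\val$ is upper semicontinuous at $0$.

\noindent If {\rm(D)} holds at $\bar x$, then $\val$ is Lipschitz near
$0$. If $\bar x$ is abnormal and {\rm(P)} holds, then
$|\val(p)-\val(0)|=O(|p|)$. If {\rm(D)} fails, there are $g$, $X$ and
$\vartheta$ satisfying (i) and (ii) for which $\val$ is not Lipschitz
near $0$.
\end{theorem}

\begin{proof}
By (ii) and compactness, $(\mathcal P_p)$ has an optimal solution
$x(p)$ for small $p$. Every cluster point of $x(p)$ as $p\to0$ is
feasible for $(\mathcal P_0)$, and it is optimal by (ii). By (i),
$x(p)\to\bar x$, so $g$ is solvable.

Under (D), Theorem \ref{thm:IFT} gives a constant $\ell$ such that
$$
  \val(p')\le\vartheta\big(p',R(p',x(p))\big)\le\val(p)+\ell|p-p'|
$$
for all small $p,p'$. Under (P), Theorem \ref{thm:pair}(i) gives
$|x(p)-\bar x|=O(|p|)$, and the second assertion follows.

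If (D) fails, take $g$ from Theorem \ref{thm:conv} and let $X$ be a
small ball around $\bar x$. Let $E=\{(0,\bar x)\}$ in case (i) of that
theorem; in case (ii), add to $E$ the points $(2^{-j},x_j)$. With
$\vartheta=\dist{\cdot}{E}$, hypotheses (i) and (ii) hold. If $\val$
were Lipschitz near $0$, then $\Solv$ would be Lipschitz l.s.c. at
every isolated point of $E$ close enough to $(0,\bar x)$. Theorem
\ref{thm:conv} excludes this.
\end{proof}


\section{Conclusions}\label{Sect:7}

A constraint qualification usually does two jobs: it keeps the
perturbed problems solvable, and it makes their solutions move at a
bounded rate. The results above separate the two. For smooth
set-valued inclusions, solvability always brings a bounded rate with
it exactly when condition (D) holds. In that case it also brings
Lipschitz implicit functions and a Lipschitz optimal value, even when
no linear error bound is available.

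Some questions are not settled here. The analysis is confined to
finite-dimensional unknowns, $C^2$ data and sets $C$ with interior
points, so it does not replace the metric theory of \cite{Uder20a} for
nonsmooth data. The exact Lipschitz moduli are not computed. The pair
condition is shown to be sharp only for finitely many scenarios and
polyhedral $C$; a sharp general version would have to take curvature
into account.


\end{document}
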